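\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\rz}{\mathbb{R}}
\newcommand{\pt}{\partial_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent{\sc #1:}\quad}
\newcommand{\step}[1]{\par\vspace{3mm}\noindent\underline{\sc Step #1:}\quad}

\begin{document}

\begin{center}
{\bf\LARGE The price of microenergy\\[1mm] in a nonstandard nonlocal\\[2mm] phase field system}\\[7mm]
{\small {\bf Key words:} Distributed optimal control, nonlocal phase field systems,\\
$L^1$ control cost, concentration, relaxation.\\[2mm]
{\bf AMS (MOS) Subject Classification:} 35K55, 49J20, 49J45.}
\end{center}
\begin{center}
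Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
We ask how much microenergy has to be supplied in order to produce a given evolution of the nonlocal phase field system studied by Colli, Gilardi and Sprekels. We work in three dimensions, with a spatial convolution as the nonlocal term and a continuous initial order parameter. If a bounded nonnegative source acts only where the derivative $g'(\rho)$ of the coupling function is nonzero, then its state is the $L^1$ limit of states driven by smooth nonnegative sources whose integrals tend to zero. For strictly monotone $g$, we compute, at every bounded control, the relaxation of the tracking functional with control cost $\kappa\int u$. The price $\kappa$ is replaced by $\min\{\kappa,\beta_2/(2g'(\rho)^2)\}$, where $\beta_2$ is the weight for tracking the chemical potential. We also show that, unless $g'$ vanishes identically on the initial state, sources tending to zero in $L^p$ for some $p>1$ can make the mean chemical potential arbitrarily large.
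\end{abstract}

\section{Introduction}

Let $\Omega\subset\rz^3$ be a smooth bounded domain, let $T>0$, and put $Q:=\Omega\times(0,T)$. We are concerned with the following control problem.

\vspace{3mm}\noindent
{\bf (CP)} \ Minimize
\begin{equation}\label{cost}
J(u)=\frac{\beta_1}2\int_Q|\rho-\rho_Q|^2+\frac{\beta_2}2\int_Q|\mu-\mu_Q|^2+\kappa\int_Q u
\end{equation}
over $\cU:=\{u\in L^\infty(Q):u\ge0\}$, where $(\rho,\mu)$ solves
\begin{align}
&(1+2g(\rho))\,\pt\mu+\mu\,g'(\rho)\,\pt\rho-\Delta\mu=u\quad\mbox{in }Q,\label{ss1}\\
&\pt\rho+B[\rho]+F'(\rho)=\mu\,g'(\rho)\quad\mbox{in }Q,\label{ss2}\\
&\partial_{\bf n}\mu=0\quad\mbox{on }\partial\Omega\times(0,T),\qquad \rho(0)=\rho_0,\quad\mu(0)=\mu_0.\label{ss3}
\end{align}

Here $\rho\in(0,1)$ is an order parameter, $\mu\ge0$ is a chemical potential, and $u$ is a source of microenergy. The potential $F$ is singular, $B$ is a spatial convolution, and $g$ is nonnegative and concave; the basic example is $g(\rho)=\rho$. The precise assumptions are (A1)--(A5) below.

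The system is a nonlocal variant of Podio-Guidugli's model of phase segregation \cite{PG}. Colli, Gilardi and Sprekels proved its well-posedness in \cite{CGS0}. In \cite{CGS} they obtained optimal controls and first-order conditions for the tracking terms in \eqref{cost}, with the control cost $\frac{\beta_3}2\int_Qu^2$ and with bounds imposed on $u$ in $L^\infty(Q)$ and in $H^1(0,T;L^2(\Omega))$. The double obstacle potential is treated in \cite{CGSobs}, and the local model in \cite{CGPS}.

Of these constraints, only $u\ge0$ comes from the model, where it keeps $\mu$ nonnegative. Under this constraint $\int_Qu$ is the total microenergy supplied, and it is natural to ask how small this amount can be if a prescribed evolution is to be approximated. We prove the following.

\begin{itemize}
\item[(a)] Let $v\in\cU$ have the state $(\rho,\mu)$, with $g'(\rho)\ne0$ a.\,e.\ on $\{v>0\}$. Then there are nonnegative $u_n\in C_c^\infty(Q)$ with $\int_Qu_n\to0$ whose states converge to $(\rho,\mu)$ in $L^1(Q)$ (Corollary 4.3).

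\item[(b)] The saving leaves a defect in the $L^2$ norm of the chemical potential. If $g$ is strictly monotone, then the lower semicontinuous envelope of $J$ on $\cU$, with respect to $L^1$ convergence of the states, is obtained by replacing the last term of \eqref{cost} by
\[
\int_Q\min\Bigl\{\kappa,\frac{\beta_2}{2\,g'(\rho)^2}\Bigr\}\,u\,.
\]
For general $g$, this gives an upper bound for the envelope (Theorem 4.2).

\item[(c)] If $g'(\rho_0)\not\equiv0$, then there are $p>1$ and $u_n\in\cU$ such that $u_n\to0$ in $L^p(Q)$ while $\int_\Omega\mu_n(t)\to\infty$ for every $t\in(0,T]$ (Theorem 2.3).
\end{itemize}

For $g(\rho)=\rho$, it follows that raising the price $\kappa$ beyond $\beta_2/2$ has no effect on the optimal value. For such prices all minimizing sequences tend to zero in $L^1(Q)$, although the zero control need not be optimal (Corollary 4.4).

The mechanism is that the viscous dissipation $|\pt\rho|^2$ acts as a second source for $\mu$; see \eqref{bal}. A pulse of mass $\theta r$, concentrated in a ball of radius $r$, moves $\rho$ by an amount of order $\theta$ during a time of order $r^2$. It therefore dissipates an amount of order $\theta^2r$, which is a fixed fraction of its mass however small $r$ is. We replace part of a given source by such pulses and then repeat the operation on the new source.

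Control costs of $L^1$ type are the usual way to obtain sparse controls \cite{St}. For Cahn--Hilliard systems they have been studied under pointwise bounds on the control; see \cite{CST,CS}. Without such bounds one is led to measures, as in \cite{CK}. For semilinear elliptic equations with absorption, concentration can only destroy mass: this is the theory of reduced limits of Marcus and Ponce \cite{MP}, from which Ponce and Wilmet \cite{PW} deduce the existence of optimal measures. Bayrami \cite{Ba} describes a related loss of source mass for singular heat equations. When $\pt\rho$ is eliminated from \eqref{ss1}, a quadratic absorption term appears as well (see \eqref{red}), but the effect of concentration turns out to be the opposite one. Phenomena closer to ours are known for scalar equations with superlinear sources, namely complete blow-up \cite{BC} and, for quadratic gradient terms, the nonuniqueness caused by measures hidden in an exponential change of variables \cite{ADP}. Our pulses have the critical capacitary size familiar from \cite{CM}, and the iteration of a perturbation with a fixed relative gain is borrowed from convex integration (cf.\ \cite{DS}). We know of no earlier result like (a)--(c) for this system or its local counterpart.

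Section 2 contains the assumptions, the facts about the state system that we need, and the proof of (c). In Section 3 we construct the pulses. The main results (a) and (b) are derived in Section 4.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and
\begin{gather*}
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad W:=\{w\in H^2(\Omega):\partial_{\bf n}w=0\},\\
\cY_t:=H^1(0,t;H)\cap L^2(0,t;W),\quad \cY:=\cY_T .
\end{gather*}
The embedding $W\subset C(\overline\Omega)$ is compact, and $L^\infty(0,T;H)\cap L^2(0,T;V)$ embeds continuously in $L^{10/3}(Q)$. We abbreviate
\[
a:=1+2g,\qquad a^*:=\max_{[0,1]}a,\qquad \gamma:=(g')^2 .
\]
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Omega$, $T$ and the data in (A1)--(A4).

\section{Assumptions and results\\ for the state system}

The following hypotheses are in force throughout.

\vspace{2mm}\noindent
{\bf (A1)} \ $F=F_1+F_2$ with $F_2\in C^3[0,1]$ and a convex $F_1\in C^3(0,1)$ such that $F_1'(0+)=-\infty$ and $F_1'(1-)=+\infty$.

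\vspace{2mm}\noindent
{\bf (A2)} \ $\rho_0\in V\cap C(\overline\Omega)$ with $0<\rho_0<1$ on $\overline\Omega$, and $0\le\mu_0\in W$.

\vspace{2mm}\noindent
{\bf (A3)} \ $g\in C^3[0,1]$ is nonnegative and concave.

\vspace{2mm}\noindent
{\bf (A4)} \ $B[\rho](x,t)=\int_\Omega k(|x-y|)\rho(y,t)\,dy$, where $k\in C^1(0,\infty)$ satisfies $|k(r)|\le Cr^{-\alpha}$ and $|k'(r)|\le Cr^{-\alpha'}$ with $0<\alpha<\frac32$ and $0<\alpha'<\frac52$.

\vspace{2mm}\noindent
{\bf (A5)} \ $\beta_1,\beta_2\ge0$, $\kappa>0$, and $\rho_Q,\mu_Q\in L^2(Q)$.

\head{Remark 1}
Apart from the continuity of $\rho_0$, (A1)--(A4) are the assumptions of \cite{CGS}, specialized to the operators of \cite[Remark 2]{CGS}. They admit the logarithmic potential and the Newtonian kernel. Since $k(|\cdot|)$ is locally square integrable, $B$ is bounded on each $L^q(\Omega)$ and from $H$ into $C(\overline\Omega)$. We fix $C_B$ such that $|B[\rho]|\le C_B$ whenever $0\le\rho\le1$. By concavity, $g$ is strictly monotone exactly when $g'$ has no zero in $(0,1)$.

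\vspace{3mm}
With the help of \eqref{ss2}, equation \eqref{ss1} can be written as
\begin{equation}\label{red}
a(\rho)\pt\mu-\Delta\mu+\gamma(\rho)\mu^2-g'(\rho)\bigl(F'(\rho)+B[\rho]\bigr)\mu=u .
\end{equation}
It is also equivalent to $\pt(a(\rho)\mu)-\Delta\mu=u+\mu g'(\rho)\pt\rho$, whence
\begin{equation}\label{bal}
\pt\bigl(a(\rho)\mu-F(\rho)\bigr)-\Delta\mu=u+|\pt\rho|^2+B[\rho]\,\pt\rho\ \ge\ u+\tfrac12|\pt\rho|^2-C .
\end{equation}
The next two statements are routine variants of results in \cite{CGS0,CGS}.

\head{Lemma 2.1}
{\em For every bounded $\mu\ge0$, equation \eqref{ss2} with $\rho(0)=\rho_0$ has a unique solution $\rho=\cR(\mu)$ with $\pt\rho\in L^\infty(Q)$. Its values lie in a compact subinterval of $(0,1)$ determined by an upper bound for $\mu$. If $\mu\in L^1(0,T;C(\overline\Omega))$, then $\rho\in C(\overline Q)$. For $\rho_i=\cR(\mu_i)$, $i=1,2$, and $1\le q\le\infty$, we have
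\begin{align}
\|(\rho_1-\rho_2)(t)\|_q&\le C\int_0^t\|(\mu_1-\mu_2)(s)\|_q\,ds,\label{R1}\\
|\rho_1-\rho_2|(x,t)&\le C\int_0^t|\mu_1-\mu_2|(x,s)\,ds+C\|\mu_1-\mu_2\|_{L^1(Q)}^{1/2},\label{R2}
\end{align}
with $C$ independent of $\mu_1,\mu_2$.}

\head{Proof}
Put $\Lambda:=C_B+\|\mu\|_{L^\infty(Q)}\max|g'|$. For all small $\eta>0$,
\begin{equation}\label{eta}
\eta\le\rho_0\le1-\eta,\qquad F'\le-\Lambda\ \mbox{ on }(0,\eta],\qquad F'\ge\Lambda\ \mbox{ on }[1-\eta,1).
\end{equation}
Compose $F'$, $g'$ and $B$ with the projection onto $[\eta,1-\eta]$. Picard iteration in $L^\infty(Q)$, respectively in $C(\overline Q)$, solves the modified equation, and by \eqref{eta} the solution cannot leave $[\eta,1-\eta]$. Since $F_1'$ is nondecreasing, $g'$ is nonincreasing and $\mu_1\ge0$, any two solutions satisfy
\[
\pt|\rho_1-\rho_2|\le C|\rho_1-\rho_2|+C|\mu_1-\mu_2|+|B[\rho_1-\rho_2]| .
\]
Gronwall's lemma gives uniqueness and \eqref{R1}. It also gives \eqref{R2}, because
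$\|B[\rho_1-\rho_2](t)\|_\infty\le C\|(\rho_1-\rho_2)(t)\|_2\le C\|(\rho_1-\rho_2)(t)\|_1^{1/2}$. \qed

\vspace{3mm}
If $\sa:Q\to[1,a^*]$ is measurable and $w\in\cY$, then testing by $\pt w$ and elliptic regularity yield
\begin{equation}\label{lin}
\|w\|_{\cY_t}\le C\bigl(\|w(0)\|_V+\|\sa\,\pt w-\Delta w\|_{L^2(0,t;H)}\bigr).
\end{equation}
By the method of continuity, the corresponding linear problem is uniquely solvable in $\cY$, also when a zero-order term with bounded coefficient is added. If $\pt\sa$ is bounded, testing by positive parts gives the comparison principle.

\head{Proposition 2.2}
{\em For every $u\in\cU$, the system \eqref{ss1}--\eqref{ss3} has a unique solution $\cS(u)=(\rho,\mu)$ with $0\le\mu\in\cY\cap L^\infty(Q)$ and $\rho=\cR(\mu)$. On subsets of $\cU$ that are bounded in $L^\infty(Q)$, the map $\cS$ is Lipschitz continuous from $L^2(Q)$ into $C(\overline Q)\times\cY$.}

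\head{Proof}
For $0\le u\in C_c^\infty(Q)$, a solution exists by \cite[Thm.~2.1]{CGS}. We bound it by constants $K$ depending on $u$ only through $\|u\|_{L^\infty(Q)}$. Testing \eqref{ss1} by $\mu$ bounds $\mu$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$, hence in $L^{10/3}(Q)$. Testing \eqref{ss2} by $|F_1'(\rho)|^{4/3}F_1'(\rho)$ then bounds $F_1'(\rho)$ and $\pt\rho$ in $L^{10/3}(Q)$. For $q\ge2$,
\[
\frac d{dt}\int_\Omega a(\rho)\mu^q+\frac{4(q-1)}q\int_\Omega|\nabla\mu^{q/2}|^2=q\int_\Omega u\mu^{q-1}-(q-2)\int_\Omega g'(\rho)\,\pt\rho\,\mu^q .
\]
Thus $N_q:=\max\{1,\|\mu_0\|_\infty,\|\mu\|_{L^q(Q)}\}$ satisfies $N_{5q/3}\le(Kq)^{1/q}N_{10q/7}$. Iteration from $q=7/3$ gives $\mu\le K$. By Lemma 2.1, \eqref{red} and \eqref{lin}, also $\|\mu\|_\cY\le K$.

Now take two solutions in the stated class, let $K$ depend on their bounds, and mark differences by a tilde. From \eqref{red},
\[
|a(\rho_1)\pt\tilde\mu-\Delta\tilde\mu|\le|\tilde u|+K|\tilde\mu|+K(1+|\pt\mu_2|)\,\|\tilde\rho(t)\|_\infty .
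\]
By \eqref{R1}, $\|\tilde\mu(t)\|_2+\|\tilde\rho(t)\|_\infty\le C\|\tilde\mu\|_{\cY_t}$. Hence \eqref{lin} implies
\[
\|\tilde\mu\|_{\cY_t}^2\le C\|\tilde u\|_{L^2(Q)}^2+K\int_0^t\bigl(1+\|\pt\mu_2(s)\|_2^2\bigr)\|\tilde\mu\|_{\cY_s}^2\,ds .
\]
Gronwall's lemma gives uniqueness and the Lipschitz estimate. Every $u\in\cU$ is the $L^2(Q)$ limit of uniformly bounded nonnegative functions in $C_c^\infty(Q)$, and existence for $u$ follows by passing to the limit. \qed

\head{Remark 2}
The uniqueness proof is unchanged if $F'$ is replaced in \eqref{red}, but not in \eqref{ss2}, by a Lipschitz function.

\vspace{3mm}
The first estimate in this proof requires only a bound for $u$ in $L^{10/7}(Q)$. For exponents close to one, even the mean value of $\mu$ cannot be estimated.

\head{Theorem 2.3}
{\em Suppose that $g'(\rho_0(x_0))\ne0$ for some $x_0\in\Omega$. Then there are $p>1$ and $u_n\in\cU$, with supports shrinking to $(x_0,0)$, such that $\|u_n\|_{L^p(Q)}\to0$, while the associated states satisfy $\int_\Omega\mu_n(t)\to\infty$ for every $t\in(0,T]$.}

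\head{Proof}
For $u\in\cU$ and $(\rho,\mu)=\cS(u)$, put
\[
M(x,t):=\int_0^t\mu\,ds,\qquad \Theta(x,t):=\int_0^t\bigl(u+\tfrac12|\pt\rho|^2\bigr)ds .
\]
Both functions are nondecreasing in $t$. As $F$ is bounded below, integration of \eqref{bal} in time gives
\begin{equation}\label{M}
a^*\pt M-\Delta M\ge\Theta-C,\qquad\mbox{and hence}\qquad a^*\int_\Omega\mu(t)\ge\int_\Omega\Theta(t)-C .
\end{equation}

\step1
Choose a ball $\Omega_0\Subset\Omega$ around $x_0$ and $\delta>0$ such that, for $x\in\Omega_0$, the interval $\{r:|r-\rho_0(x)|\le\delta\}$ lies in $[\delta,1-\delta]$ and $|g'|\ge\delta$ on it. Either $\rho(x,\cdot)$ leaves this interval before time $t$, or \eqref{ss2} yields $|\rho(x,t)-\rho_0(x)|\ge\delta M(x,t)-Ct$. In both cases, by the Schwarz inequality,
\[
\Theta(x,t)\ge\frac1{2t}\min\bigl\{\delta,(\delta M(x,t)-Ct)^+\bigr\}^2 .
\]
For $x\in\Omega_0$ and small $h$, the Neumann kernel of $a^*\pt-\Delta$ is at least $ch^{-3}$ at distances up to $3h$ from $x$ and at times in $[h^2/2,h^2]$. Thus \eqref{M} and Duhamel's formula give
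\[
M(x,2h^2)\ge\frac ch\int_{|y-x|<3h}\Theta(y,h^2)\,dy-Ch^2 .
\]
Consequently, there are $h_0,c_1>0$, independent of $u$, such that for $x\in\Omega_0$ and $h\le h_0$,
\begin{equation}\label{imp}
\int_{|y-x|<3h}\Theta(y,h^2)\,dy\ge\frac h4\quad\Longrightarrow\quad\Theta(x,2h^2)\ge\frac{c_1}{h^2}\,.
\end{equation}

\step2
For a segment $I$ of length $\ell\le h_0$, let $\hat I$ be the cylinder with axis $I$ and radius $\ell$. We consider only segments with $\hat I\subset\Omega_0$, and call $I$ {\em charged\/} if $\int_{\hat I}\Theta(\cdot,\ell^2)\ge\ell$. For an integer $N>8$, divide $I$ into $2N$ pieces of length $\ell'=\ell/(2N)$, and call every second piece an $N$-child of $I$. We claim that, if all $N$-children are charged, then
\begin{equation}\label{charge}
\int_{\hat I}\Theta(\cdot,\ell^2)\ge2\pi c_1\,\ell\,\log(N/8).
\end{equation}
Indeed, let $x\in\hat I$ have distance $h\in[8\ell',\ell/2]$ from the axis. Take a subsegment of $I$ of length $h$ containing the projection of $x$. It contains at least $h/(2\ell')-2\ge h/(4\ell')$ children. Their cylinders are disjoint and lie within distance $3h$ of $x$. Hence \eqref{imp} applies and gives $\Theta(x,\ell^2)\ge c_1h^{-2}$. Integration over these $x$ proves \eqref{charge}.

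\step3
Fix $N$ with $2\pi c_1\log(N/8)\ge1$, and then $p>1$ with $(2N)^{4(p-1)}<2$. For large $n$, let $I_n$ be a segment of length $1/n$ centered at $x_0$, and choose $N_n$ with $2\pi c_1\log(N_n/8)\ge n^2$. Pass from $I_n$ to its $N_n$-children, and then $j$ times to $N$-children. The resulting segments $I$ have length $\ell=(2nN_n)^{-1}(2N)^{-j}$ and total length $2^{-j-1}/n$. Let $u_n:=\ell^{-4}$ on the sets $\hat I\times(0,\ell^2)$, and $u_n:=0$ elsewhere. Then
\[
\|u_n\|_{L^p(Q)}^p=\pi\,\ell^{-4(p-1)}\,2^{-j-1}/n ,
\]
and we fix $j=j(n)$ so large that this is less than $1/n$.

The segments of the last generation are charged by $u_n$ alone. By Step 2 and induction, the $N_n$-children of $I_n$ are charged. One more application of \eqref{charge} gives $\int_\Omega\Theta(\cdot,n^{-2})\ge n$, and the assertion follows from \eqref{M}. \qed

\section{Replacing a control by pulses}

Theorem 2.3 shows that sources are amplified, but it does not say which state results. To retain this information, we now prescribe the perturbation of $\mu$ and read off the control from \eqref{red}. The difficulty is to keep the control nonnegative.

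For $(x,t)\in\rz^3\times\rz$, put
\[
\|(x,t)\|:=(|x|^4+t^2)^{1/4},\qquad d(x,t):=(1+|x|^4+t^2)^{1/4},\qquad\jb x:=d(x,0).
\]
The function $d$ is $1$-Lipschitz for the metric induced by $\|\cdot\|$. Moreover,
\begin{equation}\label{dint}
\int_\rz d^{-3}\,dt=C\jb x^{-1},\qquad\int_\rz d^{-5}\,dt=C\jb x^{-3}.
\end{equation}
Thus $\psi:=\jb x^{-1/4}d^{-5}$ is integrable on $\rz^4$, and $|\pt\psi|\le Cd^{-7}$. Fix a nonnegative $\zeta\in C_c^\infty(\{\|\cdot\|<1\})$ with integral one. For $0<\eps<1$, define
\[
\zeta_\eps(x,t):=\eps^{-1}\zeta(x,t/\eps),\qquad\phi_\eps:=\zeta_\eps+\eps\,\psi .
\]
The part $\zeta_\eps$ is delivered before the order parameter has had time to react. The tail $\eps\psi$ will absorb the nonlinear errors.

\head{Lemma 3.1}
{\em There is a constant $C_0$ such that, for every $\eps\in(0,1)$ and every smooth $\sa:\rz^3\to[1,a^*]$, the equation $\sa(x)\pt Z-\Delta Z=\phi_\eps$ has a smooth solution $Z\ge0$ on $\rz^4$ with
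\begin{gather}
Z\le C_0\,d^{-3},\qquad d\,|\nabla Z|+d^2|\pt Z|\le C_0\,\eps^{-1}d^{-3},\label{Z1}\\
\int_{\{\|\cdot\|<2\}}Z^2\ge\frac1{C_0},\qquad\int_{\rz^4}\phi_\eps(x,t)\int_{-\infty}^tZ(x,s)\,ds\,dx\,dt\le C_0\,\eps.\label{Z2}
\end{gather}}

\head{Proof}
Let $\Gamma(t,x,y)$ be the heat kernel of $\sa^{-1}\Delta$ with respect to the measure $\sa\,dy$, extended by zero to $t\le0$. We use the Gaussian estimate
\[
\Gamma(t,x,y)+t\,|\pt\Gamma(t,x,y)|\le Ct^{-3/2}\exp\bigl(-|x-y|^2/(Ct)\bigr),\qquad t>0,
\]
in which $C$ depends only on $a^*$; see \cite[Sect.~6]{SC}, and also \cite{Da} for the time derivative. It implies
\[
\Gamma\le C\|(x-y,t)\|^{-3},\qquad|\pt\Gamma|\le C\|(x-y,t)\|^{-5},\qquad\int_{\rz^3}\Gamma\,dy\le C .
\]
Put $\cG\phi(x,t):=\int_{\rz^4}\Gamma(t-s,x,y)\phi(y,s)\,dy\,ds$. Then $Z:=\cG\phi_\eps$ is nonnegative and solves the equation.

Fix $X\in\rz^4$ and let $\lambda:=d(X)$. Take a smooth cutoff $\vartheta$ that equals one on $\{\|\cdot-X\|\le\lambda/4\}$, is supported in $\{\|\cdot-X\|<\lambda/2\}$, and has $|\pt\vartheta|\le C\lambda^{-2}$. On the latter set, $d\ge\lambda/2$. Split $\phi=(1-\vartheta)\phi+\vartheta\phi$. Letting the time derivative fall on the kernel in the first part, and on $\vartheta\phi$ in the second, we find
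\[
|\pt^i\cG\phi(X)|\le C\lambda^{-3-2i}\|\phi\|_{L^1(\rz^4)}+C\int_\rz\sup_y|\partial_s^i(\vartheta\phi)(y,s)|\,ds,\qquad i=0,1 .
\]
For $\phi=\psi$, the last integral is at most $C\lambda^{-3-2i}$. For $\phi=\zeta_\eps$, it is at most $C\eps^{-i}$, and it vanishes unless $\lambda\le3$. Hence $\cG\psi+\cG\zeta_\eps\le Cd^{-3}$ and $|\pt Z|\le C\eps^{-1}d^{-5}$. The equation now gives $|\Delta Z|\le C\eps^{-1}d^{-5}$. The interior gradient estimate for the Laplacian, on a ball of radius $\lambda/2$, completes the proof of \eqref{Z1}.

Test the equation by a fixed nonnegative $\varphi\in C_c^\infty(\{\|\cdot\|<2\})$ that equals one on $\{\|\cdot\|\le1\}$. This gives $1\le-\int Z(\sa\,\pt\varphi+\Delta\varphi)$, and the first inequality in \eqref{Z2} follows. Finally, $\cG\zeta_\eps$ is bounded and vanishes for $t<-\eps$. By \eqref{dint}, $\int_{-\infty}^tZ\,ds$ is therefore at most $C\eps$ on the support of $\zeta_\eps$, and at most $C$ everywhere. This proves the second inequality. \qed

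\vspace{3mm}
We equip $\cU$ with the metric
\[
{\rm dist}(u_1,u_2):=\|\mu_1-\mu_2\|_{L^1(Q)},\qquad(\rho_i,\mu_i)=\cS(u_i).
\]
It is a metric because $\mu$ determines $\rho$ and $u$. By \eqref{R1}, convergence in it implies convergence of the order parameters in $C([0,T];L^q(\Omega))$ for all $q<\infty$. Put $\beta:=\beta_2/2$. For a price function $P:[0,1]\to[0,\kappa]$, define
\[
E_P(u):=\int_Q\bigl(P(\rho)\,u+\beta\mu^2\bigr),\qquad(\rho,\mu)=\cS(u).
\]
It is essential in the next result that $\omega$ does not depend on the control.

\head{Theorem 3.2}
{\em For every $\delta\in(0,\frac14)$ and $L>0$, there is some $\omega>0$ with the following property. Let $P:[0,1]\to[0,\kappa]$ be $L$-Lipschitz, and put
\[
G:=\{r\in(\delta,1-\delta):\ P(r)\gamma(r)>\beta+\delta\}.
\]
Let $0\le v\in C(\overline Q)$ and $(\rho,\mu)=\cS(v)$. Then there are $u_n\in\cU$ with ${\rm dist}(u_n,v)\to0$ and
\begin{equation}\label{gain}
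\limsup_{n\to\infty}E_P(u_n)\le E_P(v)-\omega\int_{\{\rho\in G\}}v .
\end{equation}}

\head{Proof}
We may assume that the last integral is positive. Choose $\nu>0$ such that the open set $O:=\{v>\nu,\ \rho\in G\}\subset Q$ carries at least half of it.

In this proof, $C$ may also depend on $\kappa$ and $L$. A parameter $\eps\in(0,1)$ will be subject to finitely many smallness conditions, involving only such constants and $\delta$. Constants $K$ may depend on everything except $n$, the cell and the point considered. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in cells and points. We always take $n$ large.

\step1
{\em The pulses.} Put $R:=(T/n)^{1/2}$ and $t_j:=jR^2$. A {\em cell\/} is a set $A=D\times(t_j,t_{j+1})$ contained in $O$, where $0\le j<n$ and $D$ is an open cube of the grid of mesh $R$, with center $x_D$. Let $v_A:=\inf_Av\ge\nu$, and let $\rho_A\in G$ be the value of $\rho$ at the center of $A$. Define
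\[
m_A:=\eps^2v_AR^5,\qquad r_A:=\frac{m_A}{\eps^3},\qquad y_A:=x_D+\frac{jR}{8n}\,e_1,\qquad s_A:=t_j+\frac{R^2}2 .
\]
Then $R^5/K\le r_A\le KR^5$, and
\begin{equation}\label{mass}
\sum_Am_A\to\eps^2\int_Ov .
\end{equation}
When working in one cell, we drop the index from $m,r,y,s$ and write
\[
\xi:=\frac{x-y}r,\qquad\tau:=\frac{t-s}{r^2},\qquad\sigma:=r\,d(\xi,\tau),\qquad\chi:=\chi_0\Bigl(\frac{x-y}R,\frac{t-s}{R^2}\Bigr).
\]
Here $\chi_0\in C_c^\infty(\{\|\cdot\|<\frac14\})$ is fixed, takes values in $[0,1]$, and equals one on $\{\|\cdot\|\le\frac18\}$. Thus $\chi$ has compact support in $A$. We have $r\jb\xi\le\sigma\le2R$ in $A$, and $\sigma\ge R/8$ on the support of the derivatives of $\chi$.

A smooth coefficient $\sa_A:\rz^3\to[1,a^*]$ will be chosen in Step 2; the estimates of the present step hold for any choice. Let $Z$ be given by Lemma 3.1 for the coefficient $\xi\mapsto\sa_A(y+r\xi)$. In $A$, put
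\[
\hat z:=mr^{-3}Z(\xi,\tau),\qquad f:=mr^{-5}\phi_\eps(\xi,\tau),\qquad z_n:=\chi\hat z,
\]
and let $z_n:=0$ outside the cells. Then $0\le z_n\in C_c^\infty(Q)$ and $\sa_A\pt\hat z-\Delta\hat z=f$. Since $m/r=\eps^3$, Lemma 3.1 and \eqref{dint} give
\begin{gather}
\hat z\le Cm\sigma^{-3},\qquad\sigma|\nabla\hat z|+\sigma^2|\pt\hat z|\le C\eps^{-1}m\sigma^{-3},\qquad f\ge\eps m\sigma^{-5}\jb\xi^{-1/4},\label{p1}\\
\int_{t_j}^{t_{j+1}}z_n\,dt\le C\eps^3\jb\xi^{-1}\le\frac{Cm}{|x-y|},\qquad\int_Az_n\le CmR^2,\qquad\int_Af\le Cm,\label{p2}\\
\int_Az_n^2\ge\frac{\eps^3m}{C_0},\qquad\int_Af(x,t)\int_{t_j}^tz_n(x,t')\,dt'\,dx\,dt\le C_0\,\eps^4m .\label{p3}
\end{gather}
In particular, $z_n\to0$ in $L^1(Q)$.

The shift in $y_A$ keeps the effects of successive pulses from accumulating. The centers belonging to one cube lie on a line, at mutual distances at least $h:=R^3/(8T)$. For any $x$, the $i$-th nearest of them has distance at least $(i-1)h/2$ from $x$. By \eqref{p2}, all pulses except the nearest one contribute together at most $KR^2\log n=o(1)$ to $\int_0^Tz_n(x,t)\,dt$. Hence
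\begin{align}
&\int_0^Tz_n(x,t)\,dt\le C\eps^3+o(1)\quad\mbox{for all }x\in\Omega,\label{tr1}\\
&\int_0^{t_j}z_n(x,t)\,dt=o(1)\quad\mbox{if $A=D\times(t_j,t_{j+1})$ and }|x-y_A|\le R^4.\label{tr2}
\end{align}

\step2
{\em The background.} Choose $\eta\in(0,\delta/2)$ satisfying \eqref{eta} for the given $\mu$; then $\eta\le\rho\le1-\eta$. Let $\Phi$ be the composition of $F'$ with the projection onto $[\eta/2,1-\eta/2]$. We construct a bounded nonnegative $w_n\in\cY$ with $w_n(0)=\mu_0$ such that
\begin{equation}\label{w}
\begin{gathered}
a(\rho_n)\pt w_n-\Delta w_n+\gamma(\rho_n)w_n^2-b_nw_n=v,\\
\rho_n:=\cR(w_n+z_n),\qquad b_n:=g'(\rho_n)\bigl(\Phi(\rho_n)+B[\rho_n]\bigr).
\end{gathered}
\end{equation}
Note that $|b_n|\le K_1:=\max|g'|\,(\sup|\Phi|+C_B)$. Put
\[
\overline w(t):=e^{K_1t}\bigl(\|\mu_0\|_\infty+t\max v\bigr).
\]

Suppose that $w_n$ and $z_n$ have been defined up to time $t_j$, with $0\le w_n\le\overline w$. Then $\rho_n(\cdot,t_j)$ is known and continuous. For each cell $A=D\times(t_j,t_{j+1})$, choose $\sa_A$ such that
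\begin{equation}\label{freeze}
|\sa_A-a(\rho_n(\cdot,t_j))|\le R^2\quad\mbox{on }D .
\end{equation}
This defines $z_n$ up to time $t_{j+1}$. Given $\hat w\in L^2(t_j,t_{j+1};H)$ with $0\le\hat w\le\overline w$, continue $\rho_n$ and $b_n$ using $\hat w$ in place of $w_n$. Then solve the linear equation obtained from \eqref{w} by writing $\hat w\,w_n$ for $w_n^2$. The functions $0$ and $\overline w$ are a subsolution and a supersolution. By \eqref{R1}, \eqref{lin} and uniqueness for the linear problem, this defines a continuous compact map of the set $\{0\le\hat w\le\overline w\}$ into itself. Schauder's theorem extends $w_n$ to time $t_{j+1}$.

After $n$ steps we have a solution of \eqref{w} with $0\le w_n\le K$. By \eqref{lin}, $\|w_n\|_\cY\le K$.

\step3
{\em Convergence and removal of the truncation.} By the Aubin--Lions lemma, a subsequence of $w_n$ converges to some $w$, weakly in $\cY$ and strongly in $L^2(0,T;C(\overline\Omega))$. By \eqref{R1}, $\rho_n\to\cR(w)$ in $L^q(Q)$ for all $q<\infty$. Thus $w$ solves \eqref{w} with $z_n=0$. So does $\mu$, and Remark 2 gives $w=\mu$. Hence, for the whole sequence,
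\[
w_n\to\mu\ \mbox{ in }L^2(0,T;C(\overline\Omega)),\qquad\mu_n:=w_n+z_n\to\mu\ \mbox{ in }L^1(Q).
\]
From \eqref{R2} and \eqref{tr1} we obtain
\begin{equation}\label{close}
|\rho_n-\rho|(x,t)\le C\int_0^tz_n(x,t')\,dt'+o(1)\le C\eps^3+o(1).
\end{equation}
We require $C\eps^3\le\delta/4$. Then $\eta<\rho_n<1-\eta$ in every cell. Wherever $\rho_n>1-\eta$, we therefore have $z_n=0$, and \eqref{eta} gives $\pt\rho_n\le C|w_n-\mu|$. It follows that $\rho_n\le1-\eta+o(1)$. In the same way, $\rho_n\ge\eta-o(1)$. Consequently, $\Phi(\rho_n)=F'(\rho_n)$, and
\begin{equation}\label{rt}
|\pt\rho_n-g'(\rho_n)z_n|\le K .
\end{equation}

\step4
{\em The new control is nonnegative.} Define $u_n$ as the left-hand side of \eqref{red}, evaluated at $(\rho_n,\mu_n)$. By \eqref{w},
\begin{equation}\label{un}
u_n-v=a(\rho_n)\pt z_n-\Delta z_n+\gamma(\rho_n)z_n^2+\bigl(2\gamma(\rho_n)w_n-b_n\bigr)z_n .
\end{equation}
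Thus $u_n$ is bounded, and it equals $v$ outside the cells. In a cell, $u_n-v=\chi f+e'+e''$, where
\begin{align*}
e'&:=\bigl(a(\rho_n)\pt\chi-\Delta\chi\bigr)\hat z-2\nabla\chi\cdot\nabla\hat z,\\
e''&:=\chi\bigl(a(\rho_n)-\sa_A\bigr)\pt\hat z+\gamma(\rho_n)z_n^2+\bigl(2\gamma(\rho_n)w_n-b_n\bigr)z_n .
\end{align*}
By \eqref{p1}, $|e'|\le C\eps^{-1}mR^{-5}=C\eps\,v_A$. Next, \eqref{freeze}, \eqref{rt} and \eqref{p2} give
\[
|a(\rho_n)-\sa_A|\le C\eps^3\jb\xi^{-1}+KR^2 .
\]
We also have $m/\sigma\le\eps^3\jb\xi^{-1}$, $\sigma\le2R$, and $\jb\xi^{1/4}\le(2R/r)^{1/4}\le K/R$. Using \eqref{p1} again, we conclude that
\[
|e''|\le\chi\,m\sigma^{-5}\bigl(C\eps^2\jb\xi^{-1}+KR^2\bigr)\le(C\eps+KR)\,\chi f .
\]
We require $C\eps\le1/2$ in the bounds for $e'$ and $e''$. Then
\begin{equation}\label{pos}
u_n\ge0\quad\mbox{and}\quad|u_n-v|\le2f+v_A\quad\mbox{in }A .
\end{equation}
Hence $u_n\in\cU$. By uniqueness, $\cS(u_n)=(\rho_n,\mu_n)$, and so ${\rm dist}(u_n,v)\to0$.

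\step5
{\em The cost.} Integrate \eqref{un} over a cell, and integrate the first term by parts in time. By \eqref{rt}, $|\pt a(\rho_n)-2\gamma(\rho_n)z_n|\le K$. Together with \eqref{p2}, this yields
\begin{equation}\label{save}
\int_A(u_n-v)=-\int_A\gamma(\rho_n)z_n^2+o(1)\,m .
\end{equation}
Since $\int_Qw_nz_n\to0$ and $\int_Q(P(\rho_n)v+\beta w_n^2)\to E_P(v)$, we have
\[
E_P(u_n)-E_P(v)=\sum_A(I_1^A+I_2^A)+o(1),
\]
where
\[
I_1^A:=P(\rho_A)\int_A(u_n-v)+\beta\int_Az_n^2,\qquad I_2^A:=\int_A\bigl(P(\rho_n)-P(\rho_A)\bigr)(u_n-v).
\]
As $\rho$ is uniformly continuous, \eqref{close} holds in $A$ with $\rho_A$ in place of $\rho$. Since $\rho_A\in G$, we get $P(\rho_A)\gamma(\rho_n)\ge\beta+\delta/2$ in $A$, provided that $\eps$ is small. Then \eqref{save} and \eqref{p3} give
\[
I_1^A\le-\frac{\delta\,\eps^3}{2C_0}\,m+o(1)\,m .
\]
Next, the part of $A$ where $|x-y|>R^4$ contributes only $o(1)\,m$ to $\int_Af$, because $R^4/r\to\infty$. On the rest of $A$, we use \eqref{close}, \eqref{tr2} and \eqref{p3}. This gives $\int_A|\rho_n-\rho_A|f\le C\eps^4m+o(1)\,m$. Hence, by \eqref{pos},
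\[
|I_2^A|\le C\eps^4m+o(1)\,m+K\int_A|\rho_n-\rho| .
\]
Our last requirement is $C\eps\le\delta/(4C_0)$. Summing over the cells and recalling \eqref{mass}, we obtain \eqref{gain} with $\omega:=\delta\eps^5/(8C_0)$. \qed

\section{The relaxed cost functional\\ and its consequences}

Let $\overline J$ be the lower semicontinuous envelope of $J$ on $(\cU,{\rm dist})$, that is,
\[
\overline J(v):=\inf\bigl\{\liminf_{n\to\infty}J(u_n):\ u_n\in\cU,\ {\rm dist}(u_n,v)\to0\bigr\}.
\]
Put $P_*:=\min\{\kappa,\beta_2/(2\gamma)\}$ where $\gamma>0$, and $P_*:=\kappa$ where $\gamma=0$. For $(\rho,\mu)=\cS(v)$, define
\[
J_*(v):=\frac{\beta_1}2\int_Q|\rho-\rho_Q|^2+\frac{\beta_2}2\int_Q|\mu-\mu_Q|^2+\int_QP_*(\rho)\,v .
\]

According to \eqref{save}, the efficiency of a pulse is $\gamma(\rho_n)$. To bound $\overline J$ from below, we must exclude that the efficiency can be raised on the small sets where $\mu_n$ concentrates. Convergence of $\rho_n$ in measure is not enough for this, and we need a uniform one-sided estimate.

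\head{Lemma 4.1}
{\em Let $g$ be strictly monotone. Let ${\rm dist}(u_n,v)\to0$, with states $(\rho_n,\mu_n)$ and $(\rho,\mu)$, and suppose that $\mu_n$ is bounded in $L^2(Q)$. Then $F'(\rho_n)$ and $F(\rho_n)$ are bounded in $L^2(Q)$. Moreover, for every compact $\Omega'\subset\Omega$,
\begin{equation}\label{oneside}
\gamma(\rho_n)\le\gamma(\rho)+o(1)\quad\mbox{uniformly on }\Omega'\times[0,T].
\end{equation}}

\head{Proof}
Testing \eqref{ss2} by $F_1'(\rho_n)$ bounds $F_1'(\rho_n)$ in $L^2(Q)$, and convexity gives $|F_1|\le C+|F_1'|$. This proves the first claim. For the second, we assume that $g'>0$ on $(0,1)$. If $g'<0$, the same argument applies with $|g'|$ in \eqref{en} and with the sign of $\rho-\rho_n$ reversed.

\step1
Fix $0\le\vartheta\in C_c^\infty(0,T)$, and put $M_n:=\int_0^T\vartheta\mu_n\,dt$ and $M:=\int_0^T\vartheta\mu\,dt$. These functions belong to $W$, and $M_n\to M$ in $L^1(\Omega)$. By \eqref{bal},
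\[
-\Delta M_n\ge\int_0^T\vartheta'\,\bigl(a(\rho_n)\mu_n-F(\rho_n)\bigr)dt-C\int_0^T\vartheta\,dt,
\]
and the right-hand side is bounded in $H$. The $L^2$ norm of $|y|^{-1}$ on $\{|y|<h\}$ is $Ch^{1/2}$. Green's representation therefore gives, for $x\in\Omega'$ and small $h$,
\[
M_n(x)\ge\frac3{4\pi h^3}\int_{|y-x|<h}M_n\,dy-Kh^{1/2},
\]
with $K$ independent of $n$, $x$ and $h$. Letting first $n\to\infty$ and then $h\to0$, we see that
\begin{equation}\label{Mn}
\liminf_{n\to\infty}M_n(x_n)\ge M(x)\quad\mbox{whenever }x_n\to x\mbox{ in }\Omega'.
\end{equation}

\step2
We claim that
\begin{equation}\label{en}
\delta_n:=\sup_{x\in\Omega',\ 0\le s\le t\le T}\ \int_s^t\bigl((\mu-\mu_n)\,g'(\rho)\bigr)(x,t')\,dt'\ \to\ 0 .
\end{equation}
By compactness, it suffices to show that the integral has nonpositive upper limit along any (sub)sequence $(x_n,s_n,t_n)\to(x,s,t)$. The integral of $\mu g'(\rho)$ converges to $\int_s^t(\mu g'(\rho))(x,\cdot)$. If $s=t$, we are done, since $\mu_n\ge0$. Otherwise, take $\vartheta\in C_c^\infty(s,t)$ with $0\le\vartheta<g'(\rho(x,\cdot))$. For large $n$, the integral of $\mu_ng'(\rho)$ is at least $M_n(x_n)$. Now apply \eqref{Mn}, and let $\vartheta$ increase to $g'(\rho(x,\cdot))$ on $(s,t)$. This proves \eqref{en}.

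\step3
Wherever $\rho>\rho_n$, the monotonicity of $g'$ and $F_1'$ gives
\[
\pt(\rho-\rho_n)\le(\mu-\mu_n)\,g'(\rho)+C(\rho-\rho_n)+|B[\rho-\rho_n]| .
\]
The last term tends to zero uniformly. Integrating from the last zero of $(\rho-\rho_n)(x,\cdot)$ before $t$, we obtain, for $x\in\Omega'$,
\[
(\rho-\rho_n)^+(x,t)\le\delta_n+o(1)+C\int_0^t(\rho-\rho_n)^+(x,s)\,ds .
\]
By Gronwall's lemma, $\rho_n\ge\rho-o(1)$ on $\Omega'\times[0,T]$. Since $\gamma$ is nonincreasing and Lipschitz, \eqref{oneside} follows. \qed

\vspace{3mm}
We can now prove the main result.

\head{Theorem 4.2}
{\em Suppose that} (A1)--(A5) {\em hold. Then $\overline J\le J_*$ on $\cU$. If $g$ is strictly monotone, then $\overline J=J_*$ on $\cU$.}

\head{Proof}
Let $E(u):=\int_Q(\kappa u+\beta\mu^2)$, with $\beta=\beta_2/2$, and let $\overline E$ be its lower semicontinuous envelope. Consider a sequence with ${\rm dist}(u_n,v)\to0$ along which $J$ or $E$ is bounded. Then $\rho_n\to\rho$ in $L^2(Q)$ and, if $\beta>0$, $\mu_n\to\mu$ weakly in $L^2(Q)$. Hence $J-E$ is continuous along the sequence. It therefore suffices to compare $\overline E$ with $E_{P_*}$.

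\step1
{\em The upper bound.} Fix $\delta\in(0,\frac14)$. Choose a Lipschitz function $\vartheta_\delta:[0,1]\to[0,1]$ that vanishes on $[2\delta,1-2\delta]$ and equals one outside $(\delta,1-\delta)$. Put
\[
P^\delta:=\max\Bigl\{\kappa\vartheta_\delta,\ \min\Bigl\{\kappa,\frac{\beta+\delta}\gamma\Bigr\}\Bigr\}.
\]
This function is Lipschitz, with some constant $L>0$. Let $\omega$ be given by Theorem 3.2, and define the $L$-Lipschitz functions
\[
P_i:=\max\{P^\delta,\kappa-i\omega\},\qquad i=0,1,2,\dots
\]
Let $G_i$ be the set associated with $P_i$ in Theorem 3.2. If $P_i(r)>P^\delta(r)$, then $P^\delta(r)<\kappa$. This forces $r\in(\delta,1-\delta)$ and $P^\delta(r)\gamma(r)\ge\beta+\delta$, whence $r\in G_i$. Consequently,
\[
P_i-\omega{\bf 1}_{G_i}\le P_{i+1}.
\]

We show by induction that $\overline E\le E_{P_i}$ on $\cU$. This is trivial for $P_0=\kappa$. Suppose that it holds for some $i$. For continuous $v$, the sequence provided by Theorem 3.2 gives
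\[
\overline E(v)\le\liminf_{n\to\infty}\overline E(u_n)\le\limsup_{n\to\infty}E_{P_i}(u_n)\le E_{P_{i+1}}(v).
\]
This extends to every $v\in\cU$ by bounded smooth approximation, in view of Proposition 2.2 and the lower semicontinuity of $\overline E$.

For $i\ge\kappa/\omega$ we have $P_i=P^\delta$. As $\delta\to0$, $P^\delta\to P_*$ boundedly and pointwise on $(0,1)$. Thus $\overline E\le E_{P_*}$.

\step2
{\em The lower bound.} Let $g$ be strictly monotone. If $\beta=0$, then $E_{P_*}=0$, and there is nothing to prove. Let $\beta>0$, and let ${\rm dist}(u_n,v)\to0$ with $E(u_n)$ bounded. Then Lemma 4.1 applies. From \eqref{ss1} and \eqref{ss2} we obtain the identity
\begin{align*}
u_n+\gamma(\rho_n)\mu_n^2={}&\pt\bigl(a(\rho_n)\mu_n+F(\rho_n)\bigr)-\Delta\mu_n+|F'(\rho_n)|^2\\
&+\bigl(F'(\rho_n)+\mu_ng'(\rho_n)\bigr)B[\rho_n],
\end{align*}
and the same identity holds for $(v,\rho,\mu)$. The functions $a(\rho_n)\mu_n$, $F(\rho_n)$, $\mu_n$, $F'(\rho_n)$ and $\mu_ng'(\rho_n)$ are bounded in $L^2(Q)$ and converge in measure. Hence they converge weakly in $L^2(Q)$. Moreover, $B[\rho_n]\to B[\rho]$ uniformly. We test by $0\le\varphi\in C_c^\infty(Q)$ and use weak lower semicontinuity for the square on the right:
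\[
\int_Q\varphi\bigl(v+\gamma(\rho)\mu^2\bigr)\le\liminf_{n\to\infty}\int_Q\varphi\bigl(u_n+\gamma(\rho_n)\mu_n^2\bigr).
\]
Since $\mu$ is bounded,
\begin{equation}\label{split}
\mu_n^2-(\mu_n-\mu)^2=2\mu_n\mu-\mu^2\to\mu^2\quad\mbox{in }L^1(Q).
\end{equation}
It follows that
\[
\int_Q\varphi\,v\le\liminf_{n\to\infty}\int_Q\varphi\bigl(u_n+\gamma(\rho_n)(\mu_n-\mu)^2\bigr).
\]
Suppose now that $\varphi\le P_*(\rho)$. Then $\varphi\le\kappa$ and, by \eqref{oneside}, $\varphi\gamma(\rho_n)\le\beta+o(1)$ uniformly. Using \eqref{split} once more, we arrive at
\[
\int_Q\varphi\,v+\beta\int_Q\mu^2\le\liminf_{n\to\infty}E(u_n).
\]
As $P_*(\rho)$ is continuous, the supremum of the left-hand side over all such $\varphi$ is $E_{P_*}(v)$. \qed

\vspace{3mm}
The question raised in the Introduction now has the following answer.

\head{Corollary 4.3}
{\em Let $v\in\cU$ and $(\rho,\mu)=\cS(v)$, and suppose that $g'(\rho)\ne0$ a.\,e.\ on $\{v>0\}$. Then there are nonnegative $u_n\in C_c^\infty(Q)$ such that
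\[
\int_Qu_n\to0,\qquad\mu_n\to\mu\ \mbox{ in }L^1(Q),\qquad\rho_n\to\rho\ \mbox{ in }C([0,T];L^q(\Omega))
\]
for all $q<\infty$. If $g$ is strictly monotone, then every such sequence satisfies
\begin{equation}\label{defect}
\liminf_{n\to\infty}\int_Q|\mu_n-\mu|^2\ge\int_Q\frac v{g'(\rho)^2}\,,
\end{equation}
and there is one for which the limit exists and equality holds.}

\head{Proof}
Apply Theorem 4.2 with $\beta_1=\beta_2=0$ and $\kappa=1$. Then $J_*(v)=0$, which yields a sequence in $\cU$ with the required properties. By Proposition 2.2, it can be taken in $C_c^\infty(Q)$.

Let $g$ be strictly monotone. Then $\gamma(\rho)$ is bounded away from zero. Take $\beta=1$ and any $\kappa\ge\max_{\overline Q}1/\gamma(\rho)$. By \eqref{split}, the identity $\overline E(v)=E_{P_*}(v)$ says that
\[
\inf\ \liminf_{n\to\infty}\int_Q\bigl(\kappa u_n+|\mu_n-\mu|^2\bigr)=\int_Q\frac v{\gamma(\rho)},
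\]
where the infimum is taken over all sequences with ${\rm dist}(u_n,v)\to0$. This implies \eqref{defect}. Letting $\kappa\to\infty$ and choosing a diagonal sequence, we obtain the last assertion. \qed

\head{Corollary 4.4}
{\em {\rm(i)} We have $\inf_\cU J=\inf_\cU J_*$. Every solution $\overline u$ of} {\bf (CP)} {\em vanishes a.\,e.\ on the set where its state satisfies $2\kappa\,g'(\overline\rho)^2>\beta_2$.

{\rm(ii)} Suppose that $g'$ has no zero in $[0,1]$, and put $\kappa_0:=\beta_2/(2\min\gamma)$. Then $\inf_\cU J$ has the same value for all $\kappa>\kappa_0$. For these $\kappa$, every minimizing sequence tends to zero in $L^1(Q)$.

{\rm(iii)} If, in addition, $\beta_2>0$ and $\mu_Q$ is a sufficiently large constant, then $\inf_\cU J<J(0)$ and} {\bf (CP)} {\em has no solution, for every $\kappa>\kappa_0$.}

\head{Proof}
Assertion (i) follows from $\inf J\le\overline J\le J_*\le J$, since a minimizer must then satisfy $\int_Q(\kappa-P_*(\overline\rho))\,\overline u=0$.

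In the situation of (ii), $J_*$ does not depend on $\kappa>\kappa_0$. Comparing $\kappa$ with some $\kappa'\in(\kappa_0,\kappa)$, we find that $J(u)\ge\inf J+(\kappa-\kappa')\int_Qu$ for all $u\in\cU$. This proves (ii), and it shows that only $u=0$ can be optimal.

Denote by $\mu^v$ the chemical potential associated with $v$. By \eqref{M}, there is a constant control $v$ with $\int_Q\mu^v>\int_Q\mu^0$. For constant $\mu_Q$,
\[
J_*(v)-J(0)=K-\beta_2\,\mu_Q\int_Q(\mu^v-\mu^0),
\]
with $K\in\rz$ independent of $\mu_Q$ and of $\kappa>\kappa_0$. This is negative for large $\mu_Q$, and (iii) follows. \qed

\head{Remark 3}
Add the term $\kappa\int_Qu$ to the cost functional of \cite{CGS}. Let $\beta_3\to0$, and let the two bounds on the control, taken constant, tend to infinity. Every nonnegative function in $C_c^\infty(Q)$ is eventually admissible. Hence the optimal values converge to $\inf J_*$, and the optimal controls form a minimizing sequence for {\bf (CP)}. In the situation of Corollary 4.4(iii), these controls tend to zero in $L^1(Q)$, while the optimal values tend to a number strictly below the cost of the zero control.

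\head{Remark 4}
Theorem 4.2 identifies the relaxation at states generated by bounded controls, which suffices to determine the optimal value. It does not describe limit states whose source is a singular measure. We also leave open whether $\overline J=J_*$ when $g$ has an interior maximum, and which exponents $p\in(1,10/7)$ can occur in Theorem 2.3.

\begin{thebibliography}{99}

\bibitem{ADP} B. Abdellaoui, A. Dall'Aglio, I. Peral, Some remarks on elliptic problems with critical growth in the gradient, J. Differential Equations {\bf 222} (2006), 21--62.

\bibitem{Ba} M. Bayrami, Concentration in Hardy equations and singular heat flows, arXiv:2611.29540 (2026).

\bibitem{BC} H. Brezis, X. Cabr\'e, Some simple nonlinear PDE's without solutions, Boll. Unione Mat. Ital. (8) {\bf 1-B} (1998), 223--262.

\bibitem{CK} E. Casas, K. Kunisch, Optimal control of semilinear elliptic equations in measure spaces, SIAM J. Control Optim. {\bf 52} (2014), 339--364.

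\bibitem{CM} D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, Boston, 1997, 45--93.

\bibitem{CGPS} P. Colli, G. Gilardi, P. Podio-Guidugli, J. Sprekels, Distributed optimal control of a nonstandard system of phase field equations, arXiv:1106.3668 (2011).

\bibitem{CGS0} P. Colli, G. Gilardi, J. Sprekels, On an application of Tikhonov's fixed point theorem to a nonlocal Cahn--Hilliard type system modeling phase separation, arXiv:1511.04361 (2015).

\bibitem{CGS} P. Colli, G. Gilardi, J. Sprekels, Distributed optimal control of a nonstandard nonlocal phase field system, arXiv:1605.07801 (2016).

\bibitem{CGSobs} P. Colli, G. Gilardi, J. Sprekels, Distributed optimal control of a nonstandard nonlocal phase field system with double obstacle potential, arXiv:1607.01991 (2016).

\bibitem{CS} P. Colli, J. Sprekels, Second-order optimality conditions for the sparse optimal control of nonviscous Cahn--Hilliard systems, arXiv:2406.02384 (2024).

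\bibitem{CST} P. Colli, J. Sprekels, F. Tr\"oltzsch, Optimality conditions for sparse optimal control of viscous Cahn--Hilliard systems with logarithmic potential, arXiv:2402.18506 (2024).

\bibitem{Da} E. B. Davies, Non-Gaussian aspects of heat kernel behaviour, J. London Math. Soc. (2) {\bf 55} (1997), 105--125.

\bibitem{DS} C. De Lellis, L. Sz\'ekelyhidi Jr., The Euler equations as a differential inclusion, Ann. of Math. (2) {\bf 170} (2009), 1417--1436.

\bibitem{MP} M. Marcus, A. C. Ponce, Reduced limits for nonlinear equations with measures, J. Funct. Anal. {\bf 258} (2010), 2316--2372.

\bibitem{PG} P. Podio-Guidugli, Models of phase segregation and diffusion of atomic species on a lattice, Ric. Mat. {\bf 55} (2006), 105--118.

\bibitem{PW} A. C. Ponce, N. Wilmet, Optimal control of nonlinear elliptic problems with sparsity, arXiv:1712.06159 (2017).

\bibitem{SC} L. Saloff-Coste, Uniformly elliptic operators on Riemannian manifolds, J. Differential Geom. {\bf 36} (1992), 417--450.

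\bibitem{St} G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, Comput. Optim. Appl. {\bf 44} (2009), 159--181.

\end{thebibliography}

\end{document}
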